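\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\shrink}{\textnormal{\texttt{Shrink}}}
\newcommand{\signtest}{\textnormal{\texttt{Sign}}}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1}}

\title{VC Classes are Privately Online Releasable,\\ but Adaptivity Costs Exponentially}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

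\begin{abstract}
We study the online release of counting queries under differential privacy. A mechanism holds $n$ private records and receives $T$ queries, one at a time, from a known class $\Q$. For each query it must estimate the fraction of records that satisfy it. We show that if $\Q$ has finite VC dimension, then $O(\log^3 T)$ records suffice against an oblivious adversary, whatever the size of the universe. Our main result is that this fails against an adaptive adversary. There is a class of VC dimension at most $8$ that requires $\tilde\Omega(T^{1/9})$ records, even if the mechanism has to be right only on queries on which all the records agree. Thus, for counting queries, exponentially fewer adaptive queries than oblivious ones can be answered. This settles a question left open by Bun, Steinke and Ullman (SODA 2017). We also show that $\tilde O(T^{1/4})$ records suffice for every VC class against an adaptive adversary, whereas every other class needs $\tilde\Omega(T^{1/2})$. The lower bound rests on a lifting lemma, which reduces the VC dimension of a partial order to two by attaching random tags that reveal nothing.
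\end{abstract}

\section{Introduction}

Differential privacy \cite{DMNS} allows an analyst to learn from sensitive records while limiting what is revealed about any one of them. A recurring goal of its theory is to find the combinatorial property of a class of functions that decides whether the class can be handled privately. For tasks with a single output, that property is finite Littlestone dimension. It characterizes private PAC learning \cite{ALMM,BLM}, and also the existence of a private summary that answers every counting query in the class \cite{BoLM,GGKM}.

For an algorithm that interacts over $T$ rounds there is a second question: does it matter whether the inputs are fixed in advance, or chosen in reaction to earlier outputs? Golowich and Livni \cite{GL} met this question when they proved that Littlestone classes are privately online learnable. Their mistake bound grows like $\log T$ against an oblivious adversary and like $\sqrt T$ against an adaptive one, and they asked whether this gap can be removed. For Littlestone classes it can \cite{LWY}. There is no gap in $T$ for answering counting queries from a Littlestone class either, since one summary serves every round.

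Most classes, starting with thresholds on the line, have infinite Littlestone dimension. For them no private summary exists, and the mechanism must return to the data as queries arrive. Bun, Steinke and Ullman \cite{BSU} showed that thresholds can nevertheless be answered with logarithmically many records, even adaptively. They also separated oblivious from adaptive adversaries using a family of \emph{search} queries, and left open whether there is such a separation for statistical queries.

We determine which classes can be released with polylogarithmically many records against an oblivious adversary, and show that adaptivity can destroy this guarantee. For fixed accuracy and privacy parameters our results are as follows (the model is defined in Section~\ref{sec:setup}).
\begin{itemize}
\item Every class of finite VC dimension can be released with $O(\log^3T)$ records against an oblivious adversary (Theorem~\ref{thm:obl}).
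\item There is a class of VC dimension at most $8$ that requires $\tilde\Omega(T^{1/9})$ records against an adaptive adversary (Theorem~\ref{thm:lower}). This is our main result.
\item Every class of finite VC dimension can be released with $\tilde O(T^{1/4})$ records against an adaptive adversary (Theorem~\ref{thm:adapt}).
\end{itemize}
Neither upper bound depends on the size of the universe or on the Littlestone dimension. A class of infinite VC dimension contains $T$ one-way marginals for every $T$, and so needs $\tilde\Omega(\sqrt T)$ records even offline \cite{BUV}. Finite VC dimension is therefore necessary and sufficient for improving polynomially on composition, against either adversary. Within that range, the gap between $\operatorname{polylog}T$ and $\operatorname{poly}(T)$ is real.

The lower bound can also be read as a statement about online classification. Think of each record as a classifier, or \emph{teacher}, and of each query as a point to be labelled, as in private aggregation of teacher ensembles \cite{PATE,BTT}. Suppose that $n$ teachers come from a class of constant VC dimension. On $\exp(n^{\Omega(1)})$ obliviously chosen points, a private aggregator need never contradict a unanimous vote. On adaptively chosen points it can be forced to do so within $\tilde O(n^9)$ rounds, and for longer horizons the number of such mistakes is linear in $T$.

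\subsection{Related work}

\myparagraph{Query release.} The median mechanism \cite{RR} and private multiplicative weights \cite{HR} answer exponentially many adaptive queries, at a cost polynomial in $\log|\X|$, where $\X$ is the universe. An exponential separation can therefore occur only over a large universe. Recent mechanisms for online linear queries compete with offline matrix factorizations \cite{NTU,NT}. The closest work to our lower bound is \cite{BSU}, discussed above. That paper also separates the offline model from the oblivious one, using counting queries whose VC dimension grows with $n$.

\myparagraph{Learning and prediction.} The bounds of \cite{GL} were improved in \cite{LWY,Lyu}; see \cite{Sanyal} for lower bounds and \cite{MY} for the PAC setting. In private prediction \cite{DF}, Yan \cite{Yan} answers exponentially many oblivious queries for every VC class. His algorithm gives random labels to contested points and shrinks a version space. Theorem~\ref{thm:obl} applies his idea to the small synthetic datasets of \cite{BLR,RR}. Prediction asks for accuracy only with respect to the training distribution, and our lower bound does not apply to it. Stemmer and Tsfadia \cite{ST} showed that classes of VC dimension two can be hard to learn privately, refuting the log-star conjecture. Their theorem suggested that a result like our lifting lemma should hold. Hardness of learning does not by itself give a lower bound polynomial in $T$, as Theorem~\ref{thm:obl} shows.

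\myparagraph{Techniques.} Our sign test is a variant of the between-thresholds test \cite{BSU}, analyzed in the manner of target charging \cite{CL}. Theorem~\ref{thm:adapt} protects the random bits of many copies of an algorithm by differential privacy, following Hassidim et al.\ \cite{HKMMS}. The adversary in the lower bound combines the linear scan of Boneh and Shaw \cite{BS} with the refinement of a partition used in dynamic and subset-cover traitor tracing \cite{FT,NNL}. Earlier uses of tracing in privacy and adaptive data analysis include \cite{DNRRV,BUV,HU,SU}. The layer-by-layer form of our lifting is inspired by the covering constructions of Januszkiewicz and \'Swi\k{a}tkowski \cite{JS} and of Otto \cite{Otto}. Its proof uses only additive secret sharing.

\section{Preliminaries}

\subsection{Counting Queries}

Let $\X$ be a universe of records and $\Q\subseteq\{0,1\}^{\X}$ a class of queries. For a dataset $S=(x_1,\dots,x_n)$ write $q(S)=\frac1n\sum_i q(x_i)$.

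\myparagraph{VC dimension.} The \emph{VC dimension} of $\Q$ is the largest size of a set of records on which $\Q$ realizes every binary pattern. The \emph{dual VC dimension} is defined by exchanging records and queries. One is finite if and only if the other is \cite{Assouad}. We use two standard facts.
\begin{itemize}
\item A class of VC dimension at most $d$ realizes at most $\sum_{i\le d}\binom vi\le(v+1)^d$ patterns on $v$ points \cite{Sauer}.
\item If $\Q$ has VC dimension at most $d$, where $d\geq1$, then for some $s=O(d/\alpha^2)$ every dataset $S$ has a $y\in\X^s$ with $|q(y)-q(S)|\le\alpha/2$ for all $q\in\Q$ \cite{LLS}.
\end{itemize}

\subsection{Differential Privacy}

Two datasets in $\X^n$ are \emph{neighbors} if they differ in at most one record. A real function of the dataset has \emph{sensitivity} $\Delta$ if its values on neighbors differ by at most $\Delta$.

\begin{definition}
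A randomized algorithm $A$ is \emph{$(\epsilon,\delta)$-differentially private} if, for all neighbors $S,S'$ and all events $\mathcal E$,
\[\Pr[A(S)\in\mathcal E]\le e^\epsilon\Pr[A(S')\in\mathcal E]+\delta.\]
\end{definition}

\myparagraph{Adaptive composition.} There is an absolute constant $C_0$ with the following property \cite{DRV}. For $\delta\le1/2$, releasing $T$ adaptively chosen functions of sensitivity $\Delta$, each with independent Laplace noise of scale $C_0\Delta\sqrt{T\ln(1/\delta)}$, is $(1,\delta)$-differentially private.

\section{Problem Setup}\label{sec:setup}

An \emph{online mechanism} for $\Q$ is given $S\in\X^n$ and a horizon $T$. In round $t$ it receives a query $q_t\in\Q$ and outputs an answer $a_t\in\mathbb R$. We consider two kinds of adversaries.

\myparagraph{Oblivious adversaries.} The sequence $q_1,\dots,q_T$ is fixed before the interaction, and is revealed to the mechanism one query at a time.

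\myparagraph{Adaptive adversaries.} The query $q_t$ is a function of $a_1,\dots,a_{t-1}$. Randomized adversaries are mixtures of these.

\smallskip
The mechanism is \emph{$(\alpha,\beta)$-accurate} against a kind of adversary if, for every $S$ and every adversary of that kind, with probability at least $1-\beta$ we have $|a_t-q_t(S)|\le\alpha$ for all $t$. It is \emph{$(\epsilon,\delta)$-differentially private} if, for every adaptive adversary, the transcript is an $(\epsilon,\delta)$-differentially private function of $S$. All our results use this one notion of privacy, so the separation concerns accuracy alone.

Finally, the mechanism makes a \emph{mistake} in round $t$ if the records are unanimous, that is $q_t(S)\in\{0,1\}$, and yet $|a_t-q_t(S)|\ge1/2$. For $\alpha<1/2$, an $(\alpha,\beta)$-accurate mechanism makes no mistakes with probability at least $1-\beta$.

\section{Main Results}

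In the upper bounds, $\Q$ has VC dimension at most $d$ and dual VC dimension at most $d^*$, where $d,d^*\ge1$. We take $\alpha,\beta,\delta\in(0,1/2]$ and $\epsilon\in(0,1]$, and write $\ell=\ln\frac{Td}{\alpha\beta\delta}$. We begin with the oblivious case.

\begin{theorem}[Oblivious release]\label{thm:obl}
For a suitable choice of parameters, \shrink{} (Algorithm~\ref{alg}) is $(\epsilon,\delta)$-differentially private and $(\alpha,\beta)$-accurate against oblivious adversaries, using
\[n=O\!\left(\frac{(dd^*)^{3/2}\,\ell^{3}}{\alpha^4\epsilon}\right)\]
records.
\end{theorem}

Our main theorem shows that no mechanism has such a guarantee against adaptive adversaries.

\begin{theorem}[Adaptive lower bound]\label{thm:lower}
There are constants $c,C>0$ and a class $\Q$ over a countable universe, of VC dimension at most $8$ and dual VC dimension at most $10$, with the following property. Let $n\ge2$ and $T\ge Cn^9\ln^4n$. For every $(1,\frac1{100n})$-differentially private online mechanism for $\Q$, there are a dataset of size $n$ and an adaptive adversary against which, with probability at least $3/4$, the mechanism makes at least
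\[\frac{c\,T}{n^3\ln n}\]
mistakes. In particular, $(\alpha,1/2)$-accuracy for any $\alpha<1/2$ requires $n=\tilde\Omega(T^{1/9})$.
\end{theorem}

So on this class, with the same accuracy and privacy parameters, $n$ records support $\exp(\Omega(n^{1/3}))$ oblivious queries and only $\tilde O(n^9)$ adaptive ones. Finite VC dimension still gives a polynomial saving in the adaptive case.

\begin{theorem}[Adaptive release]\label{thm:adapt}
There is an $(\epsilon,\delta)$-differentially private online mechanism for $\Q$ that is $(\alpha,\beta)$-accurate against adaptive adversaries, using
\[n=O\!\left(\frac{(dd^*)^{3/2}\,\ell^{4}}{\alpha^{9/2}\epsilon}\cdot T^{1/4}\right)\]
records.
\end{theorem}

The worst-case exponent of $T$ over VC classes thus lies between $1/9$ and $1/4$. We do not know its value. Our mechanisms are not computationally efficient, and the part of the hard class used for a given $n$ has tower-type size. It remains open whether a universe of size $\exp(\operatorname{poly}(n))$ suffices for the lower bound.

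\section{Algorithm}

The algorithm maintains a public set $V\subseteq\X^s$ of candidate synthetic datasets. Its quality is measured by
\[\err_S(V)=\min_{y\in V}\ \max_{q\in\Q}|q(y)-q(S)|.\]
The extrema are attained because only finitely many values occur, and $\err_S(V)$ has sensitivity $1/n$. The maximum runs over the whole class, including queries that have not yet been asked.

The data is accessed only through the test $\signtest_{\eta,\tau}(v)$. This test returns $\top$, which we call a \emph{tie}, with probability $1/(1+e^{\eta|v|-\tau})$. Otherwise it returns $+$ if $v\ge0$ and $-$ if $v<0$.

\begin{algorithm}[h]
\caption{\shrink}\label{alg}
\begin{algorithmic}
\STATE Input: a dataset $S\in\X^n$ and parameters $s,k,\eta,\tau$.
\STATE Set $V=\X^s$ and $\mathrm{ties}=0$.
\FOR{$t=1$ to $T$}
\STATE Receive $q_t$.
\WHILE{$q_t$ is not constant on $V$ and $\mathrm{ties}<k$}
\STATE Let $V_-$ be the set of minimizers of $q_t$ in $V$, and let $V_+=V\setminus V_-$.
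\STATE Set $o=\signtest_{\eta,\tau}\big(\frac n2(\err_S(V_-)-\err_S(V_+))\big)$.
\IF{$o=\top$}
\STATE Increase $\mathrm{ties}$ by one and draw $o$ uniformly from $\{+,-\}$.
\ENDIF
\STATE Set $V=V_o$.
\ENDWHILE
\STATE Output $a_t=\min_{y\in V}q_t(y)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A query takes at most $s+1$ values on $\X^s$, so \shrink{} runs at most $sT$ tests.

\subsection{Technical Overview}

\myparagraph{Paying only for ties.} When the test returns a sign, \shrink{} keeps a part of $V$ containing a best candidate, and no accuracy is lost. Such rounds cost almost no privacy either. The following lemma is proved in Section~\ref{sec:sign}.

\begin{lemma}\label{lem:sign}
Let $K\ge4\ln(2/\delta)$, $\eta=\epsilon/\sqrt{24K\ln(2/\delta)}$ and $\tau=\ln(2e^2N/\delta)$. Suppose that an algorithm accesses $S$ only by applying $\signtest_{\eta,\tau}$ to at most $N$ adaptively chosen functions of sensitivity $1$, and makes no test after the $K$th tie. Then it is $(\epsilon,\delta)$-differentially private.
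\end{lemma}

On a fixed sequence of queries, the candidates have at most $(T+1)^{sd^*}$ answer vectors. Each tie halves this number in expectation, so there are only $O(sd^*\log T)$ ties. An adaptive adversary defeats this count by choosing queries that split the part of $V$ that was kept. The lower bound shows that a similar attack works against every mechanism. It has three steps.

\myparagraph{What a private algorithm cannot certify.} Give each node $w$ of a deep ordered tree a random level $\theta_w\in\{0,\dots,n\}$. Say that record $i$ \emph{knows} $w$ if $\theta_w\ge i$. Only record $i$ distinguishes level $i$ from level $i-1$. Hence a privately chosen set that contains many nodes of level $i$ must also contain many of level $i-1$. Descending through the levels, we find that a private algorithm cannot name $\tilde\Theta(n^3)$ nodes without naming one that no record knows.

\myparagraph{Turning answers into certificates.} The adversary keeps a left-to-right list of nodes that partitions the leaves. Each query has a hidden random position in this list, with the nodes on its left labelled $1$ and the others labelled $0$. A record stores the labels of the nodes it knows, and votes with one of them. At the two ends of the list the vote is unanimous. So, as the position moves across the list, an accurate answer has to change somewhere. It cannot change across a node that no record knows, since the dataset has the same distribution on both sides. The adversary locates a node across which the answer tends to change, replaces that node by its children, and repeats. This produces the impossible set of known nodes.

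\myparagraph{Keeping the VC dimension constant.} As described so far, the votes of a record on different queries are independent, and the VC dimension is huge. We therefore give each query a \emph{name} that lists the hidden positions of all earlier queries. A record votes $0$ unless it \emph{accepts} the name, and it may accept only names that are consistent with its stored labels. Once a record accepts a name, its votes on earlier queries are threshold functions, which have small VC dimension.

The difficulty is that consistency is itself a relation of large VC dimension. We have to thin it out while keeping the true names accepted. We must also avoid revealing the hidden positions to the mechanism, or making one record depend on the data of another. Names and records form a partial order, and the next lemma achieves all of this for any partial order.

\begin{definition}
A \emph{layered poset} of height $r$ is a finite partially ordered set $P=P_1\sqcup\dots\sqcup P_r$ in which $a<b$ implies that $a$ lies in a lower layer than $b$. A \emph{flag} is a sequence $b_1<\dots<b_r$ with $b_i\in P_i$. A \emph{hexagon} consists of elements $x_1,x_2,x_3,y_1,y_2,y_3$ such that $x_i\le y_j$ if and only if $i\ne j$.
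\end{definition}

If there is no hexagon, then the sets $\{y:y\ge x\}$ cannot shatter three elements, and neither can the sets $\{x:x\le y\}$. Both families then have VC dimension at most two.

\begin{lemma}[Lifting]\label{lem:lift}
For every layered poset $P$ of height $r$ there are
\begin{itemize}
\item a layered poset $\widehat P$ of height $r$ with no hexagon,
\item a map $\pi:\widehat P\to P$ that preserves layers and order, and
\item for each flag $b$ of $P$, a distribution $\mu_b$ over flags $z$ of $\widehat P$ with $\pi(z_i)=b_i$ for all $i$,
\end{itemize}
such that for every $I\subseteq[r]$, the law of $(z_i)_{i\in I}$ under $\mu_b$ depends only on $(b_i)_{i\in I}$.
\end{lemma}

We call the last property \emph{locality}. The lemma is proved in Section~\ref{sec:lift}.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:obl}}

\myparagraph{Privacy:} Take $k\ge4\ln(2/\delta)$, and take $\eta,\tau$ from Lemma~\ref{lem:sign} with $K=k$ and $N=sT$. Each tested function has sensitivity $1$. It is determined by the queries, the earlier test outcomes and coins independent of $S$. So the lemma applies to the interaction with any adaptive adversary.

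\myparagraph{Utility:} We state the guarantee for general parameters, since it is used again in Section~\ref{sec:adapt}.

\begin{lemma}\label{lem:utility}
Fix $S$ and $q_1,\dots,q_T$. Suppose that $\err_S(\X^s)\le\alpha/2$ and
\[k\ge sd^*\log_2(T+1)+\log_2\frac2\beta,\qquad n\ge\frac{4k}{\alpha\eta}\Big(\tau+\ln\frac{2sT}\beta\Big).\]
Then with probability at least $1-\beta$, every answer of \shrink{} has error at most $\alpha$.
\end{lemma}

\begin{proof}
Let $\nu(V)$ be the number of distinct vectors $(q_1(y),\dots,q_T(y))$ with $y\in V$. Single records have at most $(T+1)^{d^*}$ patterns on these queries, so $\nu(\X^s)\le(T+1)^{sd^*}$. At every test both parts are nonempty and $\nu(V_-)+\nu(V_+)=\nu(V)$. Thus $2^{\mathrm{ties}}\nu(V)$ is a supermartingale and $\nu(V)\ge1$. By Markov's inequality, the number of ties reaches $k$ with probability at most $2^{-k}\nu(\X^s)\le\beta/2$.

A test on input $v$ is a tie with probability at most $e^{\tau-\eta|v|}$. Hence, except with probability $\beta/2$, every tie has $|v|\le(\tau+\ln(2sT/\beta))/\eta\le\alpha n/(4k)$.

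Suppose that neither failure occurs. A test that returns a sign leaves $\err_S(V)$ unchanged, and a tie increases it by at most $2|v|/n\le\alpha/(2k)$. So $\err_S(V)\le\alpha$ throughout. Each round ends with $q_t$ constant on $V$, and therefore $|a_t-q_t(S)|\le\alpha$.
\end{proof}

We may take $s=O(d/\alpha^2)$ and $k=O(dd^*\ell/\alpha^2)$. Then $\tau=O(\ell)$ and $1/\eta=O(\sqrt{k\ell}/\epsilon)$. Thus $n=O((k\ell)^{3/2}/(\alpha\epsilon))$ suffices, which is the stated bound. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Fix $n\ge2$ and set
\[\kappa=\ln(300n),\qquad h=\lceil5\kappa n^3\rceil,\qquad m=3h+4.\]
Let $\Lambda\ge64h\ln(400h)$ be an integer, and for now let $T=8h\Lambda(m+1)$. We construct a finite class $\Q_{n,\Lambda}$ on which every private mechanism can be forced to make more than $2h\Lambda$ mistakes.

\myparagraph{The tree and the columns.} Consider the complete $4$-ary tree of depth $h+1$, ordered from left to right, and let $W$ be its set of non-root nodes. We count a node among its own ancestors. A \emph{frontier} is a subset of $W$ that contains exactly one ancestor of every leaf. To \emph{refine} a frontier is to replace one of its nodes by that node's four children.

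A \emph{column} is a pair $(t,\Phi)$, where $t\in[T]$ and $\Phi$ is a frontier of size at most $m$. Number the columns $1,\dots,J$ in nondecreasing order of $t$, and let $\Phi_j$ be the frontier of column $j$. A \emph{position} $p_j\in\{0,\dots,m\}$ for column $j$ gives the label $\one[k\le p_j]$ to the $k$th node of $\Phi_j$ from the left.

\myparagraph{The poset.} A \emph{view} consists of a set $W'\subseteq W$ together with a stored label in $\{0,1\}$ for each pair $(j,w)$ with $w\in\Phi_j\cap W'$. Define a layered poset $P$ of height $J+n$. For $j\le J$, layer $j$ consists of all \emph{prefixes} $(p_1,\dots,p_{j-1})$. Each of the last $n$ layers is a copy of the set of all views. For $a$ in a lower layer than $b$, put $a<b$ in the following cases.
\begin{itemize}
\item Both are prefixes, and $b$ extends $a$.
\item Both are views, and $b$ is the restriction of $a$ to a subset of its nodes.
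\item $a=(p_1,\dots,p_{j-1})$ and $b$ is a view, and every label that $b$ stores in a column $j'<j$ is the one given by $p_{j'}$.
\end{itemize}
This relation is transitive, because shortening a prefix or restricting a view preserves the third condition.

The \emph{leaf} of a view is the leftmost leaf whose non-root ancestors all lie in $W'$, if there is one. The \emph{vote} of the view in column $j$ is its stored label for the ancestor of this leaf in $\Phi_j$. A view without a leaf always votes $0$.

\myparagraph{The class.} Apply Lemma~\ref{lem:lift} to $P$. Call the elements in the first $J$ layers of $\widehat P$ \emph{names}, and those in the last $n$ layers \emph{records}. The records form the universe. A record $F$ inherits the leaf and the votes of $\pi(F)$. For each name $G$, in layer $j$ say, the class $\Q_{n,\Lambda}$ contains the query
\[q_G(F)=\one[G\le F]\cdot(\text{vote of $F$ in column $j$}).\]

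\begin{claim}\label{cl:vc}
$\Q_{n,\Lambda}$ has VC dimension at most $8$ and dual VC dimension at most $10$.
\end{claim}

\begin{proof}
Let $G$ be a name in layer $j$, and let $j'<j$. The prefix $\pi(G)$ specifies a position $p_{j'}$. Let $I(G,j')$ be the set of leaves below the nodes of $\Phi_{j'}$ that this position labels $1$. It is an initial segment of the leaves. Since $\pi$ preserves order,
\begin{equation}\label{eq:threshold}
\text{a record $F\ge G$ votes $1$ in column $j'$ if and only if its leaf exists and lies in $I(G,j')$.}
\end{equation}

Fix nine records, and let $Y(G)$ be the set of those that lie above $G$. As $\widehat P$ has no hexagon, $Y(G)$ takes at most $1+9+36=46$ values. Fix a value $Y$, and among the names with $Y(G)=Y$ choose one, $G^*$, in the highest layer $j$. The names with $Y(G)=Y$ in layer $j$ all give the same pattern. By \eqref{eq:threshold} applied to $G^*$, each of those in a lower layer selects the members of $Y$ whose leaves lie in some initial segment. That gives at most ten further patterns. There are thus at most $46\cdot11<2^9$ patterns in all.

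Now fix eleven names, and let $Y(F)$ be the set of those that lie below the record $F$. It takes at most $1+11+55=67$ values. Fix a nonempty value $Y$, and choose $G^*\in Y$ in the highest layer $j$. Consider a record with $Y(F)=Y$ that has a leaf. Its values on the members of $Y$ in layer $j$ all equal one bit. By \eqref{eq:threshold}, its values on the other members are determined by the place of its leaf relative to at most ten initial segments. That gives at most $2\cdot11$ patterns. All remaining records give the zero pattern. The total is at most $67\cdot22+1<2^{11}$.
\end{proof}

\myparagraph{The dataset.} Draw positions $p=(p_1,\dots,p_J)$ independently and uniformly. Independently draw a level $\theta_w$ for each $w\in W$, with
\[\Pr[\theta_w=n]=\frac12,\qquad\Pr[\theta_w=i]=\frac1{2n}\quad(0\le i<n).\]
For $i\in[n]$, let $v_i$ be the view on $\{w:\theta_w\ge i\}$ whose labels are given by $p$. The prefixes of $p$ of lengths $0,\dots,J-1$, followed by $v_1,\dots,v_n$, form a flag $b(\theta,p)$ of $P$. Draw
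\[(G_1,\dots,G_J,F_1,\dots,F_n)\sim\mu_{b(\theta,p)},\]
and give the mechanism $S=(F_1,\dots,F_n)$. Since $G_j\le F_i$ for all $i$ and $j$, the value $q_{G_j}(S)$ is the average vote in column $j$.

\myparagraph{The adversary.} The adversary is given $p$ and $G_1,\dots,G_J$, but not $\theta$. It keeps a frontier $\Phi$, initially the four children of the root, and an integer score for every node, initially $0$. In round $t$ it does the following.
\begin{enumerate}
\item Let $j$ be the column $(t,\Phi)$, and write $\Phi=(w_1,\dots,w_{|\Phi|})$. Ask $q_{G_j}$. Set $\sigma_t=1$ if $a_t>1/2$, and $\sigma_t=-1$ otherwise.
\item For each $k\le|\Phi|$, add $\sigma_t\big(\one[p_j=k]-\one[p_j=k-1]\big)$ to the score of $w_k$.
\item If the score of a node of $\Phi$ has reached $\Lambda$, \emph{mark} that node and replace it in $\Phi$ by its children.
\end{enumerate}
At most one score increases in a round, so at most one node is marked. After $h$ marks the adversary stops updating and repeats its last query. The frontier therefore has size at most $m$, and no leaf is ever marked. Let $A$ be the final set of marked nodes.

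Fix a $(1,\frac1{100n})$-differentially private mechanism. Probabilities below are over the whole experiment.

The mechanism sees labels in future columns, and can influence which columns are asked. Our first claim shows that this does not help it much. A \emph{schedule} is a sequence of $T$ frontiers that starts with the initial one and changes at most $h$ times, each time by one refinement. In round $t$ of a schedule, let $\Phi$ be the frontier and $j$ the column $(t,\Phi)$. Call the round \emph{extreme} if $p_j\in\{0,|\Phi|\}$. Say that it \emph{touches} the $k$th node of $\Phi$ if $p_j\in\{k-1,k\}$.

\begin{claim}\label{cl:schedule}
With probability at least $0.99$, every schedule has more than $8h\Lambda$ extreme rounds and touches each node at most $32h\Lambda$ times.
\end{claim}

\begin{proof}
For a fixed schedule the positions are independent and uniform. The number of extreme rounds is binomial with mean $2T/(m+1)=16h\Lambda$. The number of rounds touching a given node is dominated by the same binomial. By Chernoff's bounds, each requirement fails with probability at most $e^{-2h\Lambda}$. A schedule involves at most $4h+4$ nodes. There are at most $(Tm+1)^h\le e^{h\Lambda}$ schedules, since $Tm+1\le512h^3\Lambda\le\Lambda^4\le e^\Lambda$. The failure probability is at most $(4h+5)e^{-h\Lambda}\le0.01$.
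\end{proof}

\begin{claim}\label{cl:sound}
With probability at least $0.98$, the event of Claim~\ref{cl:schedule} holds and $A$ contains no node of level $0$.
\end{claim}

\begin{proof}
Let $\F_j$ be generated by $\theta$, $S$, the coins of the mechanism and $G_1,\dots,G_j$. Let $\F_{J+1}$ also include $p_J$. The name $G_j$ determines $p_1,\dots,p_{j-1}$, and columns are asked in increasing order. So $\F_j$ determines whether column $j$ is asked. If it is, $\F_j$ also determines the adversary's state at that time and the answer.

Suppose that the $k$th node of $\Phi_j$ has level $0$. Changing $p_j$ from $k-1$ to $k$ changes only the label of that node in column $j$, which no view $v_i$ stores. It therefore leaves $b(\theta,p)$ unchanged in layers $1,\dots,j$ and $J+1,\dots,J+n$. By locality, it leaves the law of $(G_1,\dots,G_j,S)$ unchanged. As $p$ is uniform,
\begin{equation}\label{eq:symmetric}
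\Pr[p_j=k-1\mid\F_j]=\Pr[p_j=k\mid\F_j].
\end{equation}

Number the nodes in the order in which they enter the frontier, breaking ties from left to right. Only the first $4h$ can be marked. Fix $\iota\le4h$. If column $j$ is asked while the $\iota$th node is in the frontier, and this node has level $0$, let $\xi_j$ be the resulting change in its score. Otherwise let $\xi_j=0$. Then $\xi_j\in\{-1,0,1\}$ is $\F_{j+1}$-measurable, and by \eqref{eq:symmetric} it is symmetric given $\F_j$. Since $\cosh\lambda\le e^{\lambda^2/2}$, the process
\[\exp\Big(\lambda\sum_{j'\le j}\xi_{j'}-\frac{\lambda^2}2\sum_{j'\le j}\xi_{j'}^2\Big)\]
is a nonnegative supermartingale. Take $\lambda=1/(32h)$. If the node has level $0$ and is marked after at most $32h\Lambda$ touches, the final value of the process is at least $e^{\Lambda/(64h)}\ge400h$. This has probability at most $1/(400h)$. A union bound over $\iota$, together with Claim~\ref{cl:schedule}, proves the claim.
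\end{proof}

The next claim is the only place where privacy is used.

\begin{claim}\label{cl:private}
With probability at least $0.98$, either $|A|<h$ or $A$ contains a node of level $0$.
\end{claim}

\begin{proof}
Let $N_i$ be the number of $w\in A$ with $\theta_w=i$, and let $M_i=N_{i-1}+N_i$. Define events depending on the pair $(A,\theta)$ by
\begin{align*}
\mathcal B_i&:\quad N_i-N_{i-1}>\sqrt{2\kappa M_i}\qquad(1\le i<n),\\
\mathcal B_n&:\quad M_n>8(n+1)\kappa\ \text{ and }\ N_{n-1}<\frac{M_n}{2(n+1)}.
\end{align*}

Fix $i\in[n]$. Obtain $\theta'$ from $\theta$ by independently redrawing each level that lies in $\{i-1,i\}$, from its prior conditioned on this pair. The flags $b(\theta,p)$ and $b(\theta',p)$ agree outside layer $J+i$. By locality, their lifts can be coupled to agree except in $F_i$. Under this coupling the adversary is the same in both runs and the datasets are neighbors. Let $A'$ be the marked set in the run that uses $\theta'$. Conditioning on $\theta,\theta',p$ and the two lifts, applying privacy, and averaging gives
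\[\Pr[(A,\theta)\in\mathcal B_i]\le e\cdot\Pr[(A',\theta)\in\mathcal B_i]+\frac1{100n}.\]

Given $\theta'$, the set $A'$ is independent of $\theta$. Condition on $\theta'$ and $A'$. This fixes the nodes of $A'$ whose levels lie in $\{i-1,i\}$, and their levels under $\theta$ are independent. Each equals $i-1$ with probability $1/2$ if $i<n$, and with probability $1/(n+1)$ if $i=n$. Hoeffding's inequality in the first case and Chernoff's bound in the second give $\Pr[(A',\theta)\in\mathcal B_i]\le e^{-\kappa}$. Thus $(A,\theta)$ lies in some $\mathcal B_i$ with probability at most $e/300+1/100\le0.02$.

Suppose that it lies in none of them and that $N_0=0$. For $i<n$,
\[N_i-N_{i-1}\le\sqrt{2\kappa}\,\big(\sqrt{N_i}+\sqrt{N_{i-1}}\big),\]
so $\sqrt{N_i}\le\sqrt{N_{i-1}}+\sqrt{2\kappa}$, and hence $N_i\le2\kappa i^2$. Also
\[N_n\le M_n\le\max\{8(n+1)\kappa,\ 2(n+1)N_{n-1}\}\le4\kappa n^3.\]
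Summing, $|A|\le\frac23\kappa n^3+4\kappa n^3<h$.
\end{proof}

\paragraph{Concluding the proof of Theorem \ref{thm:lower}.}
Let $\rho_D$ be the probability that there is no downward path of $D$ nodes of level $n$ starting at a child of the root. Then $\rho_0=0$ and $\rho_{D+1}=((1+\rho_D)/2)^4$. Since $0.55^4<0.1$, we have $\rho_{h+1}\le0.1$. So with probability at least $0.9$, every record of $S$ has a leaf.

With probability at least $0.86$, this event and those of Claims~\ref{cl:sound} and~\ref{cl:private} all hold. Then $|A|<h$. The adversary therefore plays all $T$ rounds, and at most $4h$ nodes ever enter the frontier. No score exceeds $\Lambda$, so the final sum of all scores is at most $4h\Lambda$.

On the other hand, the changes in step 2 telescope. Round $t$ changes the sum of the scores by
\[\sigma_t\big(\one[p_j=|\Phi|]-\one[p_j=0]\big).\]
If $p_j=|\Phi|$ then every record votes $1$, and if $p_j=0$ then every record votes $0$. Thus an extreme round adds $1$ unless it is a mistake, and adds at least $-1$ in any case. Other rounds add nothing. There are more than $8h\Lambda$ extreme rounds, so there are more than $2h\Lambda$ mistakes. By averaging, some fixed dataset and adversary force this with probability at least $0.86$.

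Finally, let $\Q$ be the union of all the classes $\Q_{n,\Lambda}$, placed on disjoint universes, with every query equal to $0$ outside its own universe. A shattered set of records, or of queries, lies within one part, because the all-ones pattern must occur. So Claim~\ref{cl:vc} holds for $\Q$. Given $T\ge Cn^9\ln^4n$, take $\Lambda=\lfloor T/(8h(m+1))\rfloor$ and use the first $8h\Lambda(m+1)$ rounds. For large enough $C$ we have $\Lambda\ge64h\ln(400h)$, and the number of mistakes exceeds $2h\Lambda\ge T/(8(m+1))\ge cT/(n^3\ln n)$. \qed

\subsection{Proof of Theorem \ref{thm:adapt}}\label{sec:adapt}

Let $M$ be an integer to be chosen, and let $\beta'=\beta/(10M)$. The mechanism is as follows.
\begin{itemize}
\item Run $M$ copies of \shrink{} on $S$, with independent random strings $r_1,\dots,r_M$. Choose $s$ and $k\ge4\ln(2/\delta)$ as Lemma~\ref{lem:utility} requires for accuracy $\alpha/2$ and failure probability $\beta'$. Take $\eta,\tau$ from Lemma~\ref{lem:sign} with $K=Mk$ and $N=MsT$.
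\item Give each query to every copy. Output the average of their answers plus Laplace noise of scale $b=C_0\sqrt{T\ln(1/\beta')}/M$.
\end{itemize}
Some $M=O(\sqrt T\,\ell^{3/2}/\alpha)$ satisfies $b\ln(2T/\beta)\le\alpha/2$. With this choice, all the noise values are at most $\alpha/2$ in magnitude, except with probability $\beta/2$.

\myparagraph{Privacy:} Together the copies make at most $N$ tests, and none after the $K$th tie. Lemma~\ref{lem:sign} applies.

\myparagraph{Utility:} Fix $S$ and an adaptive adversary. Let $\mathcal W$ be the set of pairs $(r,\mathbf q)$ such that the copy with random string $r$ errs by more than $\alpha/2$ somewhere on the query sequence $\mathbf q$. If $n$ satisfies the condition of Lemma~\ref{lem:utility}, then $\Pr_r[(r,\mathbf q)\in\mathcal W]\le\beta'$ for each fixed $\mathbf q$.

Now regard $(r_1,\dots,r_M)$ as a dataset. Given the earlier outputs, the next average has sensitivity $1/M$. By adaptive composition, the query sequence $\mathbf q$ produced by the interaction is a $(1,\beta')$-differentially private function of this dataset. Let $\mathbf q'$ be the sequence produced when $r_i$ is replaced by an independent string. Then $\mathbf q'$ is independent of $r_i$, so
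\[\Pr[(r_i,\mathbf q)\in\mathcal W]\le e\Pr[(r_i,\mathbf q')\in\mathcal W]+\beta'\le4\beta'.\]
Except with probability $4M\beta'<\beta/2$, all the copies are $\alpha/2$-accurate, and so is their average. Together with the bound on the noise, this gives $(\alpha,\beta)$-accuracy.

Since $\ln M=O(\ell)$, we still have $k=O(dd^*\ell/\alpha^2)$ and $\tau=O(\ell)$. Only $1/\eta$ has grown, by a factor $O(\sqrt M)$. Multiplying the bound of Theorem~\ref{thm:obl} by $\sqrt M$ proves the theorem. \qed

\subsection{Proof of Lemma \ref{lem:lift}}\label{sec:lift}

We use induction on $r$. In a hexagon the elements $y_1,y_2,y_3$ are distinct, so each $x_i$ lies below two distinct elements. For $r=1$ we may therefore take $\widehat P=P$.

Let $r>1$, and let $(L,\pi',\mu')$ be given by induction for the first $r-1$ layers of $P$. The idea is to secret-share the identity of the top element among the elements of $L_{r-1}$. Each lower element is shown all the shares except those held by elements above it.

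\myparagraph{Construction.} Define a set of \emph{entries}
\[E=\{(f,a)\in L_{r-1}\times P_r:\ \pi'(f)<a\}.\]
The \emph{block} of $a\in P_r$ is the set of entries with second coordinate $a$. For $x\in L$, the entries \emph{visible} to $x$ are
\[E(x)=\{(f,a)\in E:\ f\not\ge x\}.\]
Note that $x\le y$ implies $E(x)\subseteq E(y)$. The poset $\widehat P$ has two kinds of elements.
\begin{itemize}
\item A \emph{table for $a\in P_r$} is a map $u:E\to\mathbb F_2$ that sums to $1$ on the block of $a$ and to $0$ on every other block. It lies in layer $r$, and $\pi(u)=a$.
\item A \emph{tag} for $x\in L$ is a map $g:E(x)\to\mathbb F_2$ that sums to $0$ on every block contained in $E(x)$. The pair $(x,g)$ lies in the layer of $x$, and $\pi(x,g)=\pi'(x)$.
\end{itemize}
Put $(x,g)\le(y,g')$ if $x\le y$ and $g'$ extends $g$. Put $(x,g)<u$ if $u$ extends $g$. This makes $\widehat P$ a layered poset.

The map $\pi$ clearly preserves the order between pairs. Suppose that $(x,g)<u$, where $u$ is a table for $a$. The block of $a$ sums to $1$, so it is not contained in $E(x)$. Hence some $f\ge x$ has $\pi'(f)<a$, and $\pi'(x)<a$. So $\pi$ preserves order.

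\myparagraph{No hexagon.} Suppose that $\hat x_1,\hat x_2,\hat x_3,\hat y_1,\hat y_2,\hat y_3$ form a hexagon. No $\hat x_i$ is a table, so write $\hat x_i=(x_i,g_i)$. Since $L$ has no hexagon, we may renumber so that
\[\text{every element of $L$ that lies above both $x_1$ and $x_2$ also lies above $x_3$.}\]
In particular $E(x_3)\subseteq E(x_1)\cup E(x_2)$.

The tags $g_3$ and $g_1$ agree on their common entries, since the tag or table of $\hat y_2$ extends both. In the same way, $\hat y_1$ shows that $g_3$ and $g_2$ agree on theirs. The tag or table of $\hat y_3$ extends $g_1$ and $g_2$, so it also extends $g_3$. If $\hat y_3$ is a table, this already gives $\hat x_3\le\hat y_3$. If $\hat y_3=(y,g)$, then $y\ge x_1,x_2$, so $y\ge x_3$, and again $\hat x_3\le\hat y_3$. Either way we contradict the definition of a hexagon.

\myparagraph{The random lift.} Given a flag $b$, draw $(x_1,\dots,x_{r-1})\sim\mu'_{(b_1,\dots,b_{r-1})}$. The entry $(x_{r-1},b_r)$ lies in the block of $b_r$ and is visible to no $x_i$. Hence tables for $b_r$ exist, and the restriction of any of them to $E(x_i)$ is a tag for $x_i$. Independently draw a uniform table $u$ for $b_r$. Let $\mu_b$ be the law of the flag
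\[z_i=(x_i,u|_{E(x_i)})\quad(i<r),\qquad z_r=u.\]

\myparagraph{Locality.} Let $I\subseteq[r]$ be nonempty. First suppose that $r\in I$. Then $(z_i)_{i\in I}$ is a function of the independent variables $u$ and $(x_i)_{i\in I\setminus\{r\}}$. The law of the first depends only on $b_r$. By induction, the law of the second depends only on $(b_i)_{i\in I\setminus\{r\}}$.

Now suppose that $r\notin I$, let $j=\max I$, and condition on $x_1,\dots,x_{r-1}$. The blocks of $u$ are independent, and the values on any proper subset of a block are uniform. The block of $b_r$ is not contained in $E(x_j)$. So $u|_{E(x_j)}$ is uniform over all tags for $x_j$, a law that depends on $x_j$ alone. The other tags with indices in $I$ are restrictions of this one. Thus the law of $(z_i)_{i\in I}$ is determined by the law of $(x_i)_{i\in I}$, which by induction depends only on $(b_i)_{i\in I}$. \qed

\subsection{Proof of Lemma \ref{lem:sign}}\label{sec:sign}

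Fix neighbors $S,S'$ and all coins other than those of the tests. Let $R$ and $R'$ be the laws of the sequence of outcomes on $S$ and $S'$. Let $\tilde R$ be the law of a hybrid process. When it tests a function $f$, the hybrid decides whether there is a tie using $f(S')$, but otherwise reports the sign of $f(S)$.

If $f(S)$ and $f(S')$ have different signs, then $|f(S')|\le1$, and the test on $S'$ fails to tie with probability at most $e^{\eta-\tau}\le e^{1-\tau}$. So the total variation distance between $\tilde R$ and $R'$ is at most $Ne^{1-\tau}=\delta/(2e)$.

We next compare $R$ with $\tilde R$. Given a history, both processes have the same two possible outcomes. Let $B$ indicate a tie, and let $\rho$ be its probability under $R$. The odds of a tie under $\tilde R$ are $e^{-u}$ times the odds under $R$, for some $|u|\le\eta$. The likelihood ratio of this step is therefore
\[Z=e^{uB}(1-\rho+\rho e^{-u}).\]
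Put $\lambda=2\ln(2/\delta)/\epsilon\ge1$ and $\gamma=6\lambda^2\eta^2=\ln(2/\delta)/K\le1/4$. Using $e^x-1\le x+x^2$ for $|x|\le1$,
\begin{align*}
\E_R\big[Z^\lambda e^{-\gamma B}\big]
&\le\exp\Big(\rho\big(e^{\lambda u-\gamma}-1+\lambda(e^{-u}-1)\big)\Big)\\
&\le\exp\Big(\rho\big(-\gamma+2\gamma^2+3\lambda^2\eta^2\big)\Big)\le1.
\end{align*}
So the product of the terms $Z^\lambda e^{-\gamma B}$ over all steps has expectation at most $1$. There are at most $K$ ties. By Markov's inequality, the total likelihood ratio exceeds $e^\epsilon$ with probability at most $e^{\gamma K-\lambda\epsilon}=\delta/2$ under $R$. For every event $\mathcal E$ we conclude that
\[R(\mathcal E)\le e^\epsilon\tilde R(\mathcal E)+\frac\delta2\le e^\epsilon R'(\mathcal E)+\delta.\]
The algorithm's output is a function of the test outcomes and the fixed coins, so averaging over those coins completes the proof. \qed

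\end{document}
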